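\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{When Optimal Values Determine the Model:\\ Rigidity of Minimal LP Models with Free Costs and Right-Hand Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An LLM-generated optimization model is judged either by its optimal values or by comparing its structure with a reference. Equal structure implies equal values on all data. We prove a converse for linear programs. Let the reference have a connected constraint matrix, and let its costs and right-hand sides be free data of either sign. Let a candidate LP model have the same optimal value, finite or infinite, for almost all data. The candidate may use any auxiliary variables, and any rational functions of the data as coefficients. Then it has at least as many inequalities and at least as many bases as the reference. If both counts are equal, the candidate is the reference up to reordering, scaling of inequalities, affine substitution and duality. An equal number of inequalities already suffices for minimization candidates whose constraints do not involve the costs, and for all candidates when the reference matrix is in general position. In these cases we obtain a graph test that uses one random instance and one round of color refinement, and that almost surely rejects only incorrect models. Examples show that the conclusions can fail when the data are restricted to be positive, and that uniqueness fails for mixed-integer programs.
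\end{abstract}

\section{Introduction}

An optimization model is written once and then run on many data sets. A model produced by a Large Language Model (LLM) should therefore be called correct only if it is correct for all data. \citet{wang} make this the goal of evaluation. Since the goal is hard to check directly, their method ORGEval substitutes a structural test: the candidate and the reference must generate isomorphic bipartite graphs.

This substitution is justified in one direction only. Isomorphic models have the same optimal values, but a model that fails the test may be correct. Some of these failures have simple causes, such as a slack variable or a rescaled row. Others could be essential, because auxiliary variables can describe the same problem by entirely different inequalities. For example, every convex $N$-gon has an extended formulation with $o(N)$ inequalities \citep{shitov}. Modeling code can also compute new coefficients from the data before it builds the LP. Later evaluators search for affine maps \citep{zhai,nguyen} or formal proofs \citep{robbins}, but an unsuccessful search does not show that the candidate is wrong.

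We ask the converse question: \emph{if a candidate has the right optimal value on all data, must it have the structure of the reference?} Some minimality assumption is needed, since any model can be padded. We show that minimality is enough for connected LP models whose costs and right-hand sides are free data. This class includes the diet, blending and transportation models. The theorem assumes nothing about the candidate's solutions, and the correspondence between solutions is part of its conclusion.

Our contributions, all for references in this class and LP candidates with rational coefficient functions, are as follows.
\begin{enumerate}
\item Every correct candidate has at least as many inequalities and bases as the reference (Section~\ref{sec:principle}).
\item A correct candidate that attains both bounds is the reference up to reordering, scaling, substitution and duality. The bound on bases can be dropped in two natural cases (Section~\ref{sec:rigid}).
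\item A correct minimization candidate with no extra degrees of freedom and no costs in its constraints is, up to the same operations, the reference plus redundant inequalities (Section~\ref{sec:rigid}).
\item We introduce the \emph{pivot graph}, which detects these operations from one random instance. For the candidates of item 2, a mismatch almost surely proves that the model is wrong (Section~\ref{sec:test}).
\end{enumerate}
Correctness here includes costs and right-hand sides of both signs. Section~\ref{sec:analysis} discusses this and the other restrictions. Related work is in Appendix~\ref{app:related}, and all proofs are in Appendix~\ref{app:proofs}.

\section{Problem Formulation}

\subsection{Definitions for Models}

Let $\theta\in\R^D$ be the data and let $K=\Q(\theta)$ be the field of rational functions of the data. A data point is \emph{generic} if its coordinates are algebraically independent over $\Q$. Almost every point is generic. Two elements of $K$ that agree at one generic point are equal.

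\begin{definition}[LP model]
An \emph{LP model} is a linear program with coefficients in $K$. Its \emph{size} $N$ is its number of inequalities, including variable bounds. Variables and equalities are not counted.
\end{definition}

We assume that the equalities are consistent over $K$ and that the objective is determined by the slacks $s_1,\dots,s_N$ of the inequalities. Any other model has no optimum at any generic point. The slack vectors of the solutions of the equalities then form an affine subspace $S\subseteq K^N$, and the objective is an affine function $f$ on $S$. We call $n=\dim S$ the number of \emph{degrees of freedom} and put $m=N-n$.

A \emph{basis} is an $m$-element set $B\subseteq[N]$ such that the slacks outside $B$ are coordinates on $S$. For each basis, a minimization model takes the familiar \emph{dictionary} form
\begin{equation}\label{eq:dict}
\min\ v(B)+\sum_{j\notin B}\gamma_j(B)s_j
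\quad\text{s.t.}\quad
s_i=\beta_i(B)+\sum_{j\notin B}\alpha_{ij}(B)s_j\ \ (i\in B),\qquad s\ge0 .
\end{equation}
Elements of $B$ are \emph{rows}, the other elements are \emph{columns}, and $v(B)$ is the \emph{value} of $B$. At a given data point, $B$ is \emph{feasible} if $\beta(B)\ge0$, \emph{dual feasible} if $\gamma(B)\ge0$, and \emph{optimal} if it is both. Let $G_B$ be the bipartite graph on $[N]$ that joins row $i$ to column $j$ when $\alpha_{ij}(B)\ne0$. Its edges are exactly the pairs for which $B-i+j$ is a basis.

\begin{definition}[Reference model]\label{def:ref}
A minimization model $\M$ is \emph{fully parametrized} if, after an invertible rational change of data coordinates, $\theta=(a,b,c)$ and some basis $B_0$ satisfies
\[
\beta(B_0)=b,\qquad \gamma(B_0)=c,\qquad \alpha(B_0)\text{ has entries in }\Q(a).
\]
It is \emph{connected} if $m,n\ge1$ and $G_{B_0}$ is connected.
\end{definition}

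The basic example is $\min\{c^\top x: A(a)x\le b,\ x\ge0\}$. The block $a$ may be empty. Proposition~\ref{prop:cover} treats other standard forms.

Throughout, the \emph{parameter support} $\Theta$ is a product of open intervals in the coordinates $(a,b,c)$, and the intervals for $b$ and $c$ contain $0$. The choice $\Theta=\R^D$ is allowed, and so is an arbitrarily small box around a point $(a,0,0)$.

\subsection{Solver-based Equivalence}

Let $V(\theta)$ and $V'(\theta)$ be the optimal values of the reference $\M$ and a candidate $\M'$. They lie in $\R\cup\{\pm\infty\}$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Primes always refer to the candidate.

\begin{definition}[Execution equivalence]
A data point is \emph{admissible} if the reference or its dual is feasible there. The candidate is \emph{execution-equivalent} to $\M$ if $V'=V$ at almost every admissible $\theta\in\Theta$.
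\end{definition}

This is execution accuracy required on all data. Inadmissible points are exempt so that the LP dual of $\M$ counts as correct. In all structural statements below, a maximization candidate is first replaced by the dual of one of its dictionaries. This is a minimization model with the same size and the same number of bases.

\subsection{Structural Equivalence}

\begin{definition}[Rescaling]
The candidate is a \emph{rescaling} of $\M$ if there are a bijection $\pi:[N]\to[N']$ and nonzero \emph{factors} $\lambda_e\in K$ such that the map given by $s'_{\pi(e)}=\lambda_es_e$ sends $S$ onto $S'$ and satisfies $f'(s')=f(s)$.
\end{definition}

Working with slacks absorbs invertible affine substitutions and variables defined by equalities. At a generic point where the factors are positive, a rescaling gives affine maps in both directions between feasible solutions, and these maps preserve the objective. Unlike the solution maps of \citet{wang}, they may depend on the data.

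\section{Methodology}

\subsection{Evaluation Principle}\label{sec:principle}

Structural evaluation treats the reference as the canonical description of a problem. The first theorem shows that no correct description is smaller.

\begin{theorem}[Minimality]\label{thm:min}
Let $\M$ be fully parametrized and let $\M'$ be an execution-equivalent LP model. Then $m'\ge m$ and $n'\ge n$, so $N'\ge N$. Moreover, $\M'$ has at least as many bases as $\M$.
\end{theorem}

For example, consider $N$ half-planes with fixed normals that span the plane, and with free offsets. Each individual polygon has an extended formulation of size $o(N)$. A single rational formula that is valid for all offsets and costs cannot save even one inequality.

\subsection{Sufficient Conditions for Rigidity}\label{sec:rigid}

Call a candidate \emph{cost-separated} if $S'$ is defined over $\Q(a,b)$. This holds for every minimization candidate whose constraints do not mention the costs $c$.

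\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\M$ be fully parametrized and connected. Let $\M'$ be an execution-equivalent LP model with $N'\le N$. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $\M'$ has no more bases than $\M$;
\item[(b)] $\M'$ is cost-separated;
\item[(c)] $\M$ is in general position, that is, every $m$-element subset of $[N]$ is a basis.
\end{enumerate}
Then $\M'$ is a rescaling of $\M$. The factors are positive at every generic $\theta\in\Theta$ at which $\M$ has an optimum.
\end{theorem}

By Theorem~\ref{thm:min} and case (a), the reference is the unique correct model, up to rescaling and duality, that minimizes both the size and the number of bases. In cases (a) and (c), every datum may enter every coefficient of the candidate, with any degree.

The proof lets the $N$ basic slacks and reduced costs of a reference basis tend to zero at different rates, with all $2^N$ choices of signs. On these choices the sign of any rational function is, up to a constant, a character of the group $\{\pm1\}^N$. Counting characters gives Theorem~\ref{thm:min}. When the count is tight and (a) holds, the same constraint forces each pivot of the reference to be a pivot of the candidate. Connectivity then assembles these pivots into one correspondence between inequalities.

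For cost-separated candidates we can also allow any number of additional inequalities.

\begin{theorem}[Redundancy]\label{thm:red}
Let $\M$ be fully parametrized and connected. Let $\M'$ be an execution-equivalent, cost-separated LP model of any size with $n'\le n$. Then keeping a suitable set of $N$ inequalities of $\M'$ gives a rescaling of $\M$. At every generic $\theta\in\Theta$ at which $\M$ is feasible, the factors are positive and the remaining inequalities are redundant.
\end{theorem}

\subsection{Evaluation Based on Pivot Graphs}\label{sec:test}

The bipartite graph of a coefficient matrix changes under rescaling. The following graph does not.

\begin{definition}[Pivot graph]
The \emph{pivot graph} of a basis $B$ is $G_B$ with the weight $v(B-i+j)$ on each edge $ij$.
\end{definition}

\begin{algorithm}[H]
\caption{Pivot-graph test}\label{alg}
\begin{algorithmic}[1]
\State Draw $\theta$ from any density supported on points of $\Theta$ at which $\M$ has an optimum.
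\State Compute optimal bases $B$ of $\M$ and $B'$ of $\M'$ at $\theta$.
\If{$B'$ does not exist, or $v'(B')\ne v(B)$, or $\beta'(B')$ or $\gamma'(B')$ has a zero entry}
\State \Return Reject
\EndIf
\State Color each vertex of the two pivot graphs by its side and its multiset of incident weights.
\State \Return Accept if the two multisets of colors agree, and Reject otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:test}
Let $\M$ be fully parametrized and connected, and let $\M'$ be an LP model. In exact arithmetic, the following hold with probability one.
\begin{enumerate}
\item[(i)] If Algorithm~\ref{alg} accepts, then $\M'$ is a rescaling of $\M$ whose factors are positive at $\theta$. The optimal values agree at every generic point at which $\M$ has an optimum and the factors are positive.
\item[(ii)] If it rejects, $N'\le N$, and one of (a)--(c) holds, then $\M'$ is not execution-equivalent to $\M$.
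\item[(iii)] Suppose that $m,n\ge2$, that the candidate's constraint matrix has entries in $\Q(a)$, and that its other coefficients are polynomials in $(b,c)$ over $\Q(a)$. If the algorithm accepts, then for the sampled $a$ the optimal values agree for all admissible $(b,c)$.
\end{enumerate}
\end{theorem}

If the block $a$ is empty, one sample therefore decides execution equivalence for every candidate that meets the hypotheses of both (ii) and (iii).

\paragraph{Efficiency.} The test solves two LPs, computes their final dictionaries, and sorts the edge weights. Line 5 is one round of the Weisfeiler--Leman test. This round is exact because the weights of the reference are distinct, so no check of symmetric decomposability is needed.

\section{Coverage and Analysis}\label{sec:analysis}

\subsection{Models Covered}

\begin{proposition}\label{prop:cover}
Consider $\min\{g^\top x: Ax\ge h,\ Ex=d,\ x_J\ge0\}$. Let the entries of $A$ and $E$ be rational functions of data $a_0$, and let the entries of $g,h,d$ be further independent data. Suppose that $E$ has full row rank and that only $x=0$ satisfies $Ax=0$, $Ex=0$, $x_J=0$. Then the model is fully parametrized, and every minimization candidate whose constraints do not mention $g$ is cost-separated.
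\end{proposition}

Diet and resource-allocation models in which every matrix entry is an independent datum are connected and in general position. So is the blending model that \citet{wang} use to illustrate parameter supports. For these references, \emph{every} correct LP candidate with no more inequalities is a rescaling.

The transportation model with $p$ supply inequalities and $q$ demand inequalities is connected and has an empty block $a$. Every correct LP model of it has at least $pq+p+q$ inequalities, and the textbook model is the only cost-separated one of that size, up to rescaling.

\subsection{Limits of the Results}

The theorems concern index sets of fixed size. They do not cover references such as the assignment LP, whose right-hand sides are constants. Appendix~\ref{app:ex} shows that the lower bound can fail on positive data alone, that uniqueness fails for integer programs, and that equal size does not imply uniqueness for disconnected references. In particular, the error guaranteed by Theorem~\ref{thm:test}(ii) may occur at data with negative entries. We do not know whether conditions (a)--(c) can all be dropped for connected references.

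\section{Conclusion}

For connected LP models with free costs and right-hand sides, the optimal value function determines the model that is smallest in both inequalities and bases. Among such minimal candidates, a structural evaluator needs to allow only reordering, scaling, substitution and duality in order to recognize every correct model. The pivot graph provides such an evaluator.

\begin{thebibliography}{99}
\small
\bibitem[Andradas et~al.(1996)]{abr} C.~Andradas, L.~Br\"ocker, and J.~M.~Ruiz. \emph{Constructible Sets in Real Geometry}. Springer, 1996.
\bibitem[Bhattacharyya and Baranwal(2026)]{sover} S.~Bhattacharyya and M.~Baranwal. SOVER: Formal certification of optimization reformulations via LLM-assisted SMT verification. arXiv:2609.00728, 2026.
\bibitem[Bouaneni et~al.(2026)]{bouaneni} O.~Bouaneni, M.~Le~Bail, C.~Elliker, M.~Jenny, and S.~Vanier. Reformulation-contrastive learning for mixed integer programs. arXiv:2610.00730, 2026.
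\bibitem[Br\"ocker(1991)]{brocker} L.~Br\"ocker. On basic semialgebraic sets. \emph{Expositiones Mathematicae}, 9, 1991.
\bibitem[Gr\"otschel and Henk(2003)]{gh} M.~Gr\"otschel and M.~Henk. The representation of polyhedra by polynomial inequalities. \emph{Discrete \& Computational Geometry}, 29, 2003.
\bibitem[Hempel et~al.(2015)]{hempel} A.~B.~Hempel, P.~J.~Goulart, and J.~Lygeros. Inverse parametric optimization with an application to hybrid system control. \emph{IEEE Transactions on Automatic Control}, 60, 2015.
\bibitem[Holzmann et~al.(1973)]{hnt} C.~A.~Holzmann, P.~G.~Norton, and M.~D.~Tobey. A graphical representation of matroids. \emph{SIAM Journal on Applied Mathematics}, 25, 1973.
\bibitem[Kalman(1963)]{kalman} R.~E.~Kalman. Mathematical description of linear dynamical systems. \emph{SIAM Journal on Control}, 1, 1963.
\bibitem[Li and Hai(2026)]{lihai} H.~Li and M.~Hai. Falsification-based verification of LLM-generated optimization models: Sound test batteries and their detection limits. arXiv:2607.16646, 2026.
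\bibitem[Maurer(1973)]{maurer} S.~B.~Maurer. Matroid basis graphs I. \emph{Journal of Combinatorial Theory, Series B}, 14, 1973.
\bibitem[Nguyen et~al.(2026)]{nguyen} T.~X.~Nguyen, C.~M.~Nguyen, S.~T.~Nguyen, H.~T.~Nguyen, T.~V.~Kieu, and K.~V.~To. ReformMatch: Finding affine mappings and verifying equivalence of LP and MILP formulations. arXiv:2612.24844, 2026.
\bibitem[Robbins et~al.(2026)]{robbins} H.~Robbins, C.~Lawless, M.~Udell, and E.~Vitercik. FLARE: Verifying MILP reformulations with LLM-based theorem proving. arXiv:2608.25220, 2026.
\bibitem[Scheiderer(1989)]{scheiderer} C.~Scheiderer. Stability index of real varieties. \emph{Inventiones Mathematicae}, 97, 1989.
\bibitem[Shitov(2014)]{shitov} Y.~Shitov. Sublinear extensions of polygons. arXiv:1412.0728, 2014.
\bibitem[Wang et~al.(2025)]{wang} Z.~Wang, Z.~Zhu, Z.~Li, C.~Chen, Y.~Han, Y.~Lin, Z.~Lin, A.~Gu, X.~Hu, R.~Sun, and T.~Ding. ORGEval: Graph-theoretic evaluation of LLMs in optimization modeling. arXiv:2510.27610, 2025.
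\bibitem[Yannakakis(1991)]{yann} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43, 1991.
\bibitem[Zhai et~al.(2025)]{zhai} H.~Zhai, C.~Lawless, E.~Vitercik, and L.~Leqi. EquivaMap: Leveraging LLMs for automatic equivalence checking of optimization formulations. In \emph{ICML}, 2025.
\bibitem[Zhu and Xu(2026)]{zhuxu} P.~Zhu and J.~Xu. ModelEquivBench: Certifying multi-relational evaluation of LLM-generated optimization models. arXiv:2607.29431, 2026.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Modeling Equivalence Evaluation.} \citet{wang} observe that model isomorphism implies lossless reducibility, and they test it on sampled instances. EquivaMap \citep{zhai}, ModelEquivBench \citep{zhuxu}, SOVER \citep{sover} and ReformMatch \citep{nguyen} propose or search for a map between variables and then check it. FLARE \citep{robbins} certifies reformulations for all data, but a failed proof search is inconclusive. \citet{lihai} derive sound tests from necessary properties of value functions. \citet{bouaneni} prove a completeness theorem for affine transformations of instances whose equivalence is witnessed by an affine map. Our hypothesis concerns optimal values only, and we derive the affine map from it.

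\paragraph{Minimal Representations.} Extension complexity \citep{yann} measures the smallest description of one polyhedron. Our lower bound concerns one formula for a whole family, and this is why it can exceed the extension complexity of every member. Inverse parametric optimization \citep{hempel} constructs programs that realize a given piecewise affine function. Theorem~\ref{thm:rigid} is a uniqueness statement, modeled on the uniqueness of minimal realizations of linear systems \citep{kalman}.

\paragraph{Real Algebra and Matroids.} The sign patterns used below form a \emph{fan} of orderings. Fans, their counting argument and their four-element parity rule come from the theory of basic semialgebraic sets \citep{scheiderer,brocker,abr}. See \citet{gh} for polynomial descriptions of polyhedra. Theorem~\ref{thm:min} applies the classical counting argument to LP optimality certificates. Lemma~\ref{lem:labels} is related to the reconstruction of a matroid from its basis graph \citep{hnt,maurer}. We prove it directly, because our map is known to preserve adjacency in one direction only.

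\section{Equivalence Evaluation: Proofs}\label{app:proofs}

In Sections~\ref{sec:prep}--\ref{sec:pfrigid}, $\M$ is fully parametrized and $\M'$ is execution-equivalent to it.

\subsection{Proof Preparation}\label{sec:prep}

\begin{lemma}\label{lem:agree}
At every generic admissible $\theta\in\Theta$:
\begin{enumerate}
\item[(E1)] if a candidate basis $B'$ is feasible, then $V\le v'(B')$;
\item[(E2)] if $B'$ is dual feasible, then $V\ge v'(B')$;
\item[(E3)] if $V$ is finite, then the candidate has an optimal basis, and its value is $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
The admissible points with $V'\ne V$ form a semialgebraic set defined over $\Q$. If such a set contains a generic point, it contains a neighborhood of that point. Hence $V'=V$ at every generic admissible point of $\Theta$. The claims now follow from LP duality, whether the original candidate minimizes or maximizes.
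\end{proof}

\paragraph{Duality.} Replace the dictionaries of both models according to
\[
(\alpha,\beta,\gamma,v)\longmapsto(-\alpha^\top,\gamma,\beta,-v).
\]
This complements all bases and replaces $V$ by $-V$ at admissible points. It preserves Definition~\ref{def:ref} and properties (E1)--(E3). We use execution equivalence only through (E1)--(E3), so we may make this replacement. We refer to it by the words ``by duality''.

\paragraph{Pivots.} Once a basis $B$ is fixed, we write $\alpha,\beta,\gamma$ for its dictionary. Let $C=B-i+j$ with $\alpha_{ij}\ne0$. For rows $r\ne i$ and columns $l\ne j$ of $B$,
\begin{equation}\label{eq:pivot}
\begin{aligned}
\beta_j(C)&=-\beta_i/\alpha_{ij}, & \beta_r(C)&=\beta_r-\alpha_{rj}\beta_i/\alpha_{ij},\\
\gamma_i(C)&=\gamma_j/\alpha_{ij}, & \gamma_l(C)&=\gamma_l-\gamma_j\alpha_{il}/\alpha_{ij},\\
\alpha_{ri}(C)&=\alpha_{rj}/\alpha_{ij}, & \alpha_{rl}(C)&=\alpha_{rl}-\alpha_{rj}\alpha_{il}/\alpha_{ij},\\
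\alpha_{ji}(C)&=1/\alpha_{ij}, & \alpha_{jl}(C)&=-\alpha_{il}/\alpha_{ij},
\end{aligned}
\end{equation}
and $v(C)=v(B)-\beta_i\gamma_j/\alpha_{ij}$. Bases that differ by one pivot are \emph{adjacent}. By basis exchange, any two bases are joined by a sequence of pivots.

\begin{lemma}\label{lem:ref}
Let $B$ be any basis of $\M$.
\begin{enumerate}
\item[(i)] The entries of $\alpha$ lie in $\Q(a)$. The vectors $\beta$ and $\gamma$ are invertible $\Q(a)$-linear functions of $b$ and $c$, respectively. If $\M$ is connected, then $G_B$ is connected.
\item[(ii)] For any other basis $C$, the difference $v(C)-v(B)$ is a nonzero bilinear form in $(\beta,\gamma)$ over $\Q(a)$. It involves exactly the $\beta_i$ with $i\in B\setminus C$ and the $\gamma_j$ with $j\in C\setminus B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds for $B_0$ and is preserved by \eqref{eq:pivot}. For connectivity, note that pivots are reversible and that a pivot keeps a block-diagonal matrix block-diagonal. For (ii), put $I=B\setminus C$ and $J=C\setminus B$. Then $\alpha_{IJ}$ is invertible and $v(C)-v(B)=-\gamma_J^\top\alpha_{IJ}^{-1}\beta_I$. An invertible matrix has no zero row or column.
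\end{proof}

\paragraph{Sign patterns.} Fix a generic value of $a$ within its intervals, so that $\Q(a)\subset\R$. Fix a reference basis $B$ and positive weights $w_1,\dots,w_N$ that are linearly independent over $\Q$. For each $\sigma\in\{\pm1\}^N$, consider the curve of data given by
\begin{equation}\label{eq:curve}
\beta_i=\sigma_i\varepsilon^{w_i}\quad(i\in B),\qquad
\gamma_j=\sigma_j\varepsilon^{w_j}\quad(j\notin B),\qquad \varepsilon\to0^+ .
\end{equation}
By Lemma~\ref{lem:ref}(i), it is well defined and lies in $\Theta$ for small $\varepsilon$.

Distinct monomials in $(\beta,\gamma)$ have distinct orders in $\varepsilon$. A nonzero polynomial therefore restricts to a nonzero analytic function of $\varepsilon>0$. It follows that all but countably many $\varepsilon$ give generic data. We say that a statement holds \emph{at $\sigma$} if it holds for all sufficiently small such $\varepsilon$. We write $x\ll y$ if $x/y\to0$, and $x\sim y$ if $x/y\to1$.

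Every nonzero $g\in K$ is asymptotic to a nonzero constant times a Laurent monomial in $(\beta,\gamma)$, and neither depends on $\sigma$. Hence
\begin{equation}\label{eq:char}
\sgn_\sigma g=(\sgn_{\one}g)\,\chi_g(\sigma)
\quad\text{for a homomorphism }\chi_g:\{\pm1\}^N\to\{\pm1\}.
\end{equation}
In particular, \emph{$g$ is negative at an even number of elements of any subgroup of order four}.

\subsection{Proof of Theorem~\ref{thm:min}}

For the fixed basis $B$, let $U$ be the group of the $2^m$ sign patterns that equal $+1$ on all columns.

\begin{lemma}\label{lem:count}
For any choice of weights, there is a candidate basis $B'$ that is optimal at $\one$ and satisfies $v'(B')=v(B)$ in $K$. For any such basis, $\beta'(B')$ has at least $m$ nonzero entries and $\gamma'(B')$ has at least $n$. If $m'=m$, then for every $\sigma$ there is $u\in U$ such that $B'$ is feasible at $\sigma u$.
\end{lemma}

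\begin{proof}
The basis $B$ is optimal at $\one$, so (E3) gives $B'$. The two values agree at a generic point, and hence in $K$.

Let $g_1,\dots,g_k$ be the nonzero entries of $\beta'(B')$, and consider the homomorphism
\[
\chi=(\chi_{g_1},\dots,\chi_{g_k}):U\to\{\pm1\}^k .
\]
At every $u\in U$ we have $\gamma>0$, so the data are admissible. If $u\in\ker\chi$, then $B'$ is feasible at $u$, and (E1) gives $V\le v(B)$. If $u\ne\one$, then some $\beta_i$ is negative. Every feasible point of \eqref{eq:dict} then has a positive nonbasic slack, so $V>v(B)$. Thus $\chi$ is injective and $k\ge m$. The bound for $\gamma'(B')$ follows by duality.

If $m'=m$, then $k=m$ and $\chi$ is bijective. By \eqref{eq:char}, some $u\in U$ makes all of $g_1,\dots,g_m$ positive at $\sigma u$.
\end{proof}

The lemma gives $m'\ge m$ and $n'\ge n$. It also shows that every value of a reference basis is the value of a candidate basis. Reference bases have distinct values by Lemma~\ref{lem:ref}(ii), so the candidate has at least as many bases. \qed

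\subsection{Proof of Theorem~\ref{thm:red}}

By Theorem~\ref{thm:min}, $n'=n$. Put $L=\Q(a,b)$. Let $x$ be the vector of nonbasic slacks of $B_0$, and let $z$ be the vector of nonbasic slacks of a fixed candidate basis. The basic solutions of both models have coordinates in $L$.

\paragraph{A common set of variables.} By connectivity, every column $j$ of $B_0$ admits a pivot. The resulting basic solution is a nonzero multiple of the $j$th unit vector. Together with the origin, we obtain affinely independent basic solutions $x^0,\dots,x^n$. By Lemma~\ref{lem:count}, there are candidate basic solutions $z^0,\dots,z^n\in L^n$ with
\[
f'(z^t)=v(B_0)+c^\top x^t\qquad(t=0,\dots,n).
\]
Suppose that $\sum_t\rho_tz^t=0$ and $\sum_t\rho_t=0$ with $\rho_t\in L$. Then $c^\top\sum_t\rho_tx^t=0$. The entries of $c$ are linearly independent over $L$, so $\sum_t\rho_tx^t=0$, and hence $\rho=0$. Thus the $z^t$ are affinely independent.

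Make the affine substitution over $L$ that identifies $z^t$ with $x^t$. Both models now have variables $x$ and objective $v(B_0)+c^\top x$. Their feasible polyhedra $P$ and $P'$ depend only on $(a,b)$. In each model, the normals of the inequalities span the whole space.

\paragraph{Equal polyhedra.} Fix a generic $(a,b)$ within its intervals such that $P\ne\emptyset$. A small generic $c>0$ gives a finite $V$, so $P'\ne\emptyset$ by (E3). For any small generic $c$ we claim that
\begin{equation}\label{eq:supp}
\inf_{P}c^\top x=\inf_{P'}c^\top x .
\end{equation}
If the left side is finite, this is (E3). If it is $-\infty$, then no candidate basis is dual feasible by (E2), so the right side is also $-\infty$. By scaling, \eqref{eq:supp} holds for a dense set of $c\in\R^n$.

Suppose that a point lies in one of the polyhedra and violates an inequality of the other. Add to the inward normal of that inequality a small positive combination of all inward normals of the latter polyhedron. The resulting vectors form a set with nonempty interior, and each of them violates \eqref{eq:supp}. Hence $P'=P$.

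\paragraph{Matching inequalities.} Let $e\in[N]$. By connectivity, some reference basis $B$ does not contain $e$. Choose a generic $(a,b)$ with $\beta(B)$ small and positive. Near the basic solution of $B$, the polyhedron $P$ is the orthant $\{s_j\ge0:j\notin B\}$. So $P$ is full-dimensional and $s_e=0$ defines a facet. Since $P'=P$, some candidate slack $s'_{\pi(e)}$ is a nonzero multiple of $s_e$ at this data point. By genericity, $s'_{\pi(e)}=\lambda_es_e$ identically, with $0\ne\lambda_e\in L$.

No other reference slack is a multiple of $s_e$, since it would then be a row of $B$ with zero constant term. So $\pi$ is injective, and the inequalities $\pi([N])$ give a rescaling.

Finally, at a generic point with $P\ne\emptyset$, a feasible basis has $\beta>0$. Hence $P$ contains a point at which all slacks are positive. This point lies in $P'$, so all $\lambda_e$ are positive. The matched inequalities therefore define $P=P'$, and the others are redundant. \qed

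\subsection{Proof of Theorem~\ref{thm:rigid}}\label{sec:pfrigid}

By Theorem~\ref{thm:min}, $N'\le N$ forces $m'=m$ and $n'=n$. Case (b) now follows from Theorem~\ref{thm:red}. Case (c) implies case (a), because the candidate has at most $\binom Nm$ bases. So assume (a).

By Lemmas~\ref{lem:ref} and~\ref{lem:count}, there is a bijection $\varphi$ from reference bases to candidate bases with $v'(\varphi(B))=v(B)$. Moreover, all entries of $\beta'(\varphi(B))$ and $\gamma'(\varphi(B))$ are nonzero. Together with (E3), this gives the following fact.
\begin{itemize}
\item[($*$)] If $B$ is optimal at a generic $\theta\in\Theta$, then $\beta'(\varphi(B))>0$ and $\gamma'(\varphi(B))>0$ at $\theta$.
\end{itemize}
The next three lemmas show that $\varphi$ comes from a bijection between inequalities.

\begin{lemma}\label{lem:adj}
If $B$ and $C$ are adjacent, then so are $\varphi(B)$ and $\varphi(C)$.
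\end{lemma}

\begin{proof}
Let $C=B-i+j$. By duality, assume that $\alpha_{ij}<0$. Choose the weights in \eqref{eq:curve} so that $\beta_i\ll\beta_r$ for all rows $r\ne i$, and $\gamma_j\ll\gamma_l$ for all columns $l\ne j$. Let $\tau$ flip only the sign of $\gamma_j$. By \eqref{eq:pivot}, $C$ is optimal at $\tau$, and $v(C)<v(B)$ there. Also, $C$ is dual feasible at $\tau u$ for every $u\in U$, so all these data are admissible.

\emph{Claim: $\varphi(B)$ is feasible at $\tau$.} By Lemma~\ref{lem:count}, it is feasible at $\tau u$ for some $u\in U$. By (E1), the reference then has a feasible point $s$ at $\tau u$ with $\sum_{l\notin B}\gamma_ls_l\le0$. This means that
\[
\sum_{l\notin B,\ l\ne j}\gamma_ls_l\le|\gamma_j|\,s_j ,
\]
so $s_l=o(1)\,s_j$ for every column $l\ne j$. Row $i$ now reads
\[
0\le\beta_i+(\alpha_{ij}+o(1))\,s_j .
\]
Since $\alpha_{ij}<0$, we get $\beta_i>0$ and $s_j=O(\beta_i)$. Every other row reads $0\le\beta_r+O(\beta_i)$, so $\beta_r>0$. Hence $u=\one$, which proves the claim.

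At $\tau$, the candidate basis $\varphi(B)$ has positive basic slacks. Its value exceeds the finite optimum $v(C)$. One simplex step therefore leads to an adjacent feasible basis of strictly smaller value. Since $\varphi$ is onto, this basis is $\varphi(D)$ for some $D$, and
\[
v(C)\le v(D)<v(B).
\]
Thus $v(D)-v(B)=O(|\beta_i\gamma_j|)$. The other monomials $\beta_r\gamma_l$ are all of larger order than $\beta_i\gamma_j$, and their orders are distinct. So none of them occurs in $v(D)-v(B)$. Lemma~\ref{lem:ref}(ii) gives $D=C$.
\end{proof}

Three pairwise adjacent bases have exactly one of two forms. A \emph{row triangle} is $R+e_1,\ R+e_2,\ R+e_3$ with $|R|=m-1$. A \emph{column triangle} is $T-p_1,\ T-p_2,\ T-p_3$ with $|T|=m+1$. Duality exchanges the two forms.

\begin{lemma}\label{lem:tri}
The map $\varphi$ sends row triangles to row triangles and column triangles to column triangles.
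\end{lemma}

\begin{proof}
By duality, it suffices to rule out $B_t=R+e_t$ and $\varphi(B_t)=T-p_t$ for $t=1,2,3$.

Row $e_t$ of the dictionary of $B_t$ is, up to scaling, the same equation $\sum_{e\notin R}\rho_es_e=\rho_0$ for all three $t$. Two of the nonzero numbers $\rho_{e_1},\rho_{e_2},\rho_{e_3}$ have the same sign. Relabel so that they are the first two. Put $B=B_1$ and $(i,j,l)=(e_1,e_2,e_3)$. In the dictionary of $B$ we then have $\alpha_{ij}<0$ and $\alpha_{il}\ne0$.

Let $g=\gamma'_{p_1}(\varphi(B))$. The basic solution of $\varphi(B_t)$ vanishes outside $T$. Evaluating the objective of the dictionary of $\varphi(B)$ at this solution gives
\[
v(B_t)-v(B)=g\cdot\beta'_{p_1}(\varphi(B_t))\qquad(t=2,3).
\]
By ($*$), $g>0$ wherever $B$ is optimal. For $t=2,3$, the function $g$ has the sign of $v(B_t)-v(B)$ wherever $B_t$ is optimal.

Choose the weights so that $\beta_i\ll\beta_r$ for all other rows $r$, and $\gamma_j\ll\gamma_l\ll\gamma_k$ for all other columns $k$. At $\one$, the basis $B$ is optimal, so $g>0$. If only $\gamma_j$ is flipped, then $B_2$ is optimal and $v(B_2)<v(B)$, so $g<0$. For $B_3$, formula \eqref{eq:pivot} gives
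\[
\beta_l(B_3)=-\frac{\beta_i}{\alpha_{il}},\qquad
\gamma_i(B_3)=\frac{\gamma_l}{\alpha_{il}},\qquad
\gamma_j(B_3)\sim-\frac{\gamma_l\alpha_{ij}}{\alpha_{il}},\qquad
v(B_3)-v(B)=-\frac{\beta_i\gamma_l}{\alpha_{il}} .
\]
The remaining entries satisfy $\beta_r(B_3)\sim\beta_r$ and $\gamma_k(B_3)\sim\gamma_k$.

\emph{Case 1: $\alpha_{il}<0$.} Flip $\gamma_l$. For either sign of $\gamma_j$, the basis $B_3$ is optimal and $v(B_3)<v(B)$. So $g$ is negative at exactly three elements of the group generated by the flips of $\gamma_j$ and $\gamma_l$.

\emph{Case 2: $\alpha_{il}>0$.} Flip $\beta_i$. For either sign of $\gamma_j$, the basis $B_3$ is optimal and $v(B_3)>v(B)$. So $g$ is negative at exactly one element of the group generated by the flips of $\gamma_j$ and $\beta_i$.

Both cases contradict \eqref{eq:char}.
\end{proof}

\begin{lemma}\label{lem:labels}
There is a permutation $\pi$ of $[N]$ with $\varphi(B)=\pi(B)$ for every reference basis $B$.
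\end{lemma}

\begin{proof}
\emph{Local labels.} For an edge $ij$ of $G_B$, Lemma~\ref{lem:adj} gives $\varphi(B-i+j)=\varphi(B)-p+q$. By Lemma~\ref{lem:tri}, $p$ depends only on $i$, and $q$ depends only on $j$. Write $p=\pi_B(i)$ and $q=\pi_B(j)$. Since $G_B$ has no isolated vertex, this defines a map $\pi_B:[N]\to[N]$. It sends rows into $\varphi(B)$ and columns outside $\varphi(B)$, so vertices at odd distance have different labels. Vertices at distance two also have different labels, because $\varphi$ is injective.

\emph{Labels under a pivot.} Fix a pivot $C=B-i+j$, and call $e$ \emph{stable} if $\pi_C(e)=\pi_B(e)$. We prove two facts.
\begin{itemize}
\item[(S1)] The elements $i,j$ and their neighbors in $G_B$ are stable.
\item[(S2)] Let $e$ be adjacent in $G_B$ to a stable element. If the label of $e$ differs from the labels of $i$ and $j$, both under $\pi_B$ and under $\pi_C$, then $e$ is stable.
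\end{itemize}
Reversing the pivot shows that $i$ and $j$ are stable. Let $l\ne j$ be a neighbor of $i$. Then $B-i+l=C-j+l$, so
\[
\varphi(B)-\pi_B(i)+\pi_B(l)=\varphi(C)-\pi_C(j)+\pi_C(l).
\]
Since $\varphi(B)-\pi_B(i)=\varphi(C)-\pi_C(j)$, the element $l$ is stable. Neighbors of $j$ are handled by duality. This proves (S1).

For (S2), assume by duality that $e$ is a column adjacent to a stable row $r$. By (S1), we may assume that $\alpha_{ie}=0$. Then $r\ne i$ and $\alpha_{re}(C)=\alpha_{re}\ne0$. So $B-r+e$ and $C-r+e$ are adjacent bases. Put $Z=(\varphi(B)\cap\varphi(C))-\pi_B(r)$. Since $r$ is stable, their images are the disjoint unions
\[
Z\cup\{\pi_B(i),\pi_B(e)\}\qquad\text{and}\qquad Z\cup\{\pi_C(j),\pi_C(e)\}.
\]
The images are adjacent, so the two displayed pairs intersect. We have $\pi_B(i)\ne\pi_C(j)$. The hypothesis gives $\pi_B(i)=\pi_C(i)\ne\pi_C(e)$ and $\pi_C(j)=\pi_B(j)\ne\pi_B(e)$. Hence $\pi_B(e)=\pi_C(e)$, which proves (S2).

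\emph{Injectivity.} Suppose that some $\pi_B$ is not injective. Among all bases $B$, choose two distinct elements with equal labels at the least possible distance $d$ in $G_B$. Then $d$ is even and $d\ge4$. Let $e_0,\dots,e_d$ be a shortest path between them. By duality, assume that $e_0$ is a column. Pivot on $i=e_1$ and $j=e_2$ to obtain $C$.

The path has no chords. By \eqref{eq:pivot}, $G_C$ therefore contains the edges $e_0e_3$, $e_1e_3$, $e_1e_2$ and the path $e_3,\dots,e_d$. For $t\ge3$, the element $e_t$ is at distance less than $d$ from both $i$ and $j$, in both $G_B$ and $G_C$. By the choice of $d$, it meets the label condition of (S2). Applying (S1) and then (S2) along the path shows that $e_0,\dots,e_d$ are all stable. Hence $\pi_C(e_0)=\pi_C(e_d)$. These two elements are at distance at most $d-2$ in $G_C$, a contradiction.

\emph{Consistency.} Every $\pi_B$ is therefore a permutation, and the label condition of (S2) holds for all $e\notin\{i,j\}$. Since $G_B$ is connected, every element is stable under every pivot. So $\pi_B=\pi$ does not depend on $B$. Finally, $\pi(B)\subseteq\varphi(B)$, and both sets have $m$ elements.
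\end{proof}

The last lemma is purely algebraic and does not assume execution equivalence.

\begin{lemma}\label{lem:graph}
Let $B$ and $B'$ be bases of two models with $v(B)=v'(B')$. Suppose that the vectors $\beta,\gamma,\beta',\gamma'$ of their dictionaries have no zero entries. If $\pi$ is an isomorphism of their pivot graphs that preserves sides and weights, then the second model is a rescaling of the first, with
\[
\lambda_i=\beta'_{\pi(i)}/\beta_i\quad(i\in B),\qquad
\lambda_j=\gamma_j/\gamma'_{\pi(j)}\quad(j\notin B).
\]
\end{lemma}

\begin{proof}
On an edge $ij$, equality of weights means that $\beta_i\gamma_j/\alpha_{ij}=\beta'_{\pi(i)}\gamma'_{\pi(j)}/\alpha'_{\pi(i)\pi(j)}$. Equivalently, $\alpha'_{\pi(i)\pi(j)}=\alpha_{ij}\lambda_i/\lambda_j$. On a non-edge, both sides of the last equation vanish. The substitution $s'_{\pi(e)}=\lambda_es_e$ therefore turns the equations and the objective of one dictionary into those of the other.
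\end{proof}

We now finish case (a). By Lemma~\ref{lem:labels}, $\pi$ maps the reference bases onto the candidate bases and preserves their values. It is thus an isomorphism between the pivot graphs of $B_0$ and $\pi(B_0)$. Lemma~\ref{lem:graph} shows that $\M'$ is a rescaling of $\M$. For every basis $B$ it follows that
\[
\beta'_{\pi(i)}(\pi(B))=\lambda_i\beta_i(B),\qquad
\gamma'_{\pi(j)}(\pi(B))=\gamma_j(B)/\lambda_j .
\]
If $B$ is optimal at a generic $\theta\in\Theta$, then ($*$) shows that all factors are positive at $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

The sample $\theta$ is generic with probability one. Every equality observed by the algorithm is then an identity in $K$. By Lemma~\ref{lem:ref}, the reference basis $B$ has $\beta>0$ and $\gamma>0$ at $\theta$, and the weights of its pivot graph are distinct.

(i) Suppose that the algorithm accepts, and let $\pi$ be a color-preserving bijection. Each reference weight occurs exactly once among the rows, say at $i$, and exactly once among the columns, say at $j$. The candidate therefore has exactly one edge of this weight, and it joins $\pi(i)$ to $\pi(j)$. The candidate has no other weights. So $\pi$ is an isomorphism of pivot graphs, and Lemma~\ref{lem:graph} applies. The factors are positive at $\theta$ because both bases are optimal. Wherever they are positive, the rescaling preserves feasibility and the objective.

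(ii) Suppose that $\M'$ is execution-equivalent to $\M$. By Theorem~\ref{thm:rigid}, it is a rescaling with positive factors at $\theta$. Then $\pi(B)$ has positive basic slacks and positive reduced costs, so it is the only optimal candidate basis. Its value and pivot graph match those of $B$, and the algorithm accepts.

(iii) The candidate's dictionaries are obtained by elimination over $\Q(a)$. So $\alpha'$ has entries in $\Q(a)$, and $\beta',\gamma'$ have entries in $\Q(a)[b,c]$. Along each edge, $\lambda_i/\lambda_j=\alpha'_{\pi(i)\pi(j)}/\alpha_{ij}$ lies in $\Q(a)$. By connectivity, $\lambda_e=\mu\kappa_e$ with $\kappa_e\in\Q(a)$ and one common $\mu\in K$.

Write $\mu=F/H$ in lowest terms in $\Q(a)[b,c]$. Every $\mu\beta_i$ and every $\gamma_j/\mu$ is a polynomial. Hence $H$ divides every $\beta_i$, and $F$ divides every $\gamma_j$. Since $m,n\ge2$, each of these two families contains two linearly independent linear forms. So $F$ and $H$ are constants, and all factors lie in $\Q(a)$. At the sampled $a$ they are positive for every $(b,c)$. The reduction to dictionaries divides only by elements of $\Q(a)$, so it also remains valid for every $(b,c)$. The optimal values therefore agree at all admissible points with this $a$. \qed

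\subsection{Proof of Proposition~\ref{prop:cover}}

Fix a basis, and let $y$ be its vector of nonbasic slacks. By the rank assumptions, the solutions of $Ex=d$ can be written as $x=Gy+H(h,d)$. Here $G$ and $H$ are linear maps over $\Q(a_0)$, and $G$ is injective. So $\alpha$ has entries in $\Q(a_0)$, and $\gamma=G^\top g$ is a surjective linear function of $g$.

The vector $\beta$ is a linear function of $(h,d)$. Every vector of length $N$ equals $(Ax-h,x_J)$ for some $x$ and $h$, and we can then take $d=Ex$. So this function is also surjective.

Complete $\beta$ to a system of linear coordinates for $(h,d)$, and complete $\gamma$ to one for $g$. Let $a$ consist of $a_0$ and the added coordinates, and put $b=\beta$ and $c=\gamma$. This gives Definition~\ref{def:ref}. The data $(a_0,h,d)$ are rational functions of $(a,b)$, which proves the last claim. \qed

\section{Examples}\label{app:ex}

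\begin{example}[A rescaling found by the test]
Let the reference be $\min\{c_1x_1+c_2x_2: x_1+x_2\ge d,\ x\ge0\}$. A candidate written with shares and a slack variable is
\[
\min\{dc_1y_1+dc_2y_2:\ y_1+y_2-t=1,\ y\ge0,\ t\ge0\}.
\]
The coefficient graphs are not isomorphic. At a sample with $d>0$ and $0<c_1<c_2$, both values are $c_1d$. Both pivot graphs have one row, with incident weights $0$ and $c_2d$. The test accepts with all factors equal to $1/d$. The candidate is indeed correct for $d>0$. It is wrong for $d<0$ and $c>0$, so the sign condition in Theorem~\ref{thm:test}(i) is needed.
\end{example}

\begin{example}[Positive data]
In the same reference, restrict the data to $d>0$ and $c>0$. The demand inequality can then be replaced by an equality. This gives a model of size $2$ with the same values, so Theorem~\ref{thm:min} fails on this parameter support.
\end{example}

\begin{example}[Integer variables]
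Consider the knapsack constraint $w^\top x\le W$ with $x\in\{0,1\}^k$ and $k\ge1$. Put $t_x=W-w^\top x$ and
\[
W'=W+\prod_{x\in\{0,1\}^k}\frac{t_x}{1+t_x^2}.
\]
For each binary $x$ we have $W'-w^\top x=t_x(1+r_x)$ with $|r_x|\le1/2$. So $w^\top x\le W'$ has the same binary solutions for all data. The two models have the same size, but their LP relaxations have different optimal values on an open set of positive data. The analogue of Theorem~\ref{thm:rigid} for integer programs is therefore false.
\end{example}

\begin{example}[A disconnected reference]
Let the reference be $\min\{c^\top x:0\le x_1\le b_1,\ 0\le x_2\le b_2\}$. Put
\[
\delta=\frac{b_1b_2}{10(1+\|b\|^2+\|c\|^2)},\qquad X=(b_1+\delta c_2,\ b_2-\delta c_1).
\]
Let the candidate minimize $c^\top x$ subject to
\[
x\ge0,\qquad x_1-\frac{\delta c_2}{X_2}\,x_2\le b_1,\qquad \frac{\delta c_1}{X_1}\,x_1+x_2\le b_2 .
\]
We have $|\delta c_k|\le|b_i|/20$ for all $i,k$. In the variables $y_i=x_i/|b_i|$, the last two constraints read $y_1+py_2\le\sgn b_1$ and $qy_1+y_2\le\sgn b_2$, with $|p|,|q|\le1/19$.

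If some $b_i$ is negative, adding twice its constraint to the other one shows that the candidate is infeasible. If $b>0$, the feasible set is the quadrilateral with vertices $0$, $(b_1,0)$, $X$ and $(0,b_2)$. Since $c^\top X=c^\top b$, the models are execution-equivalent. Both have size $4$, but the candidate has six bases and the reference has four. So the candidate is not a rescaling.
\end{example}

\end{document}
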